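# On the high-probability complexity of All ε-Best Arms Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to identify, at risk $\delta$, every arm of a $K$-armed Gaussian bandit whose mean is within $\varepsilon$ of the largest. Al Marjani, Kocák and Garivier proved that the optimal expected stopping time is asymptotically $T^*\log(1/\delta)$. We determine the time by which an algorithm can have stopped with probability $1-\delta^r$, for $0<r\le 1$, on every instance and up to universal constants as $\delta\to0$. The answer is a new characteristic time, which can exceed $T^*$ by a factor of order $K$. We then strengthen the guarantee of Track-and-Stop. For a factor $1+\eta$ in expectation, one algorithm brings all these quantiles within a factor $O(\eta^{-1}\log K)$ of the optimum. A second lower bound shows that this factor is optimal, jointly in $\eta$ and $K$.

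## 1 Introduction

Consider $K\ge2$ arms, where arm $a$ yields independent $\mathcal N(\mu_a,1)$ rewards, and fix $\varepsilon>0$. Mason et al. [MJTN20] asked how to find the set of good arms
$$G_\varepsilon(\mu)=\{a:\mu_a\ge\max_i\mu_i-\varepsilon\}.$$
An algorithm receives a risk $\delta$, pulls arms sequentially, stops at a time $\tau=\tau_\delta$ and returns a set $\widehat G$. It is *$\delta$-PAC* if $\mathbb P_\lambda(\tau<\infty,\ \widehat G\ne G_\varepsilon(\lambda))\le\delta$ for all $\lambda\in\mathbb R^K$. We write $L=\log(1/\delta)$, and $c,C$ denote positive universal constants.

An instance is *regular* if no mean equals $\max_i\mu_i-\varepsilon$. In the analysis we sort the means, $\mu_1\ge\dots\ge\mu_K$, and set
$$\Delta_a=\mu_1-\mu_a,\qquad g=|G_\varepsilon(\mu)|,\qquad \alpha=\varepsilon-\Delta_g,\qquad \beta=\Delta_{g+1}-\varepsilon\quad(\text{if }g<K).$$

Al Marjani, Kocák and Garivier [AKG22] studied the characteristic time
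$$T^*(\mu)^{-1}=\sup_{\omega}\ \inf_{\lambda:\,G_\varepsilon(\lambda)\neq G_\varepsilon(\mu)}\ \sum_a\omega_a\frac{(\mu_a-\lambda_a)^2}{2},$$
where $\omega$ ranges over probability vectors. It is finite exactly on regular instances. Their version of Track-and-Stop [GK16] is $\delta$-PAC. By their Theorem 2, on regular instances it stops almost surely and satisfies
$$\limsup_{\delta\to0}\ \mathbb E_\mu[\tau]/L\le T^*(\mu),\tag{1}$$
which is optimal. Their Theorem 3 shows that, for $\delta\le 1/10$, the expected stopping time averaged over relabellings of the arms is also at least
$$\frac{S(\mu)}{12\,|G_\beta(\mu)|^3},\qquad\text{where}\quad S(\mu)=\sum_{a=1}^K\frac1{(\Delta_a+\beta)^2}.\tag{2}$$
We set $S=0$ when $g=K$. The term (2) does not grow as $\delta\to0$.

An experimenter who must plan a budget needs a time by which the algorithm has stopped with high probability. To our knowledge, the best guarantee of this kind is that of $(\mathrm{ST})^2$ [MJTN20]. It holds with probability $1-\delta$ and is at least of order $(T^*+S)\log(K/\delta)$. The known lower bound has leading term $T^*L$. These can differ by a factor of order $K$, and we will see that neither is tight.

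We contribute the following results.

- We define a characteristic time $H_r(\mu)$ and prove that the $(1-\delta^r)$-quantile of the stopping time is at least $H_r(\mu)L/8$ (Theorem 1). This bound is non-asymptotic. It shows that the search cost behind (2) is multiplied by $\log(1/\delta)$ in any guarantee holding with probability $1-\delta$.
- We prove that, as $\delta\to0$, this bound is tight up to a universal constant on every regular instance (Theorem 2).
- We give a single algorithm that retains (1) up to a factor $1+\eta$, and whose quantiles are within $O(\eta^{-1}\log K)$ of optimal (Theorem 3). Letting $\eta$ tend to zero recovers (1) exactly.
- We prove that the factor $\eta^{-1}\log K$ cannot be improved (Theorem 4). In particular, any algorithm satisfying (1) is arbitrarily far from optimal in high probability on some three-armed instances.

**Related work.** The all-$\varepsilon$ problem was extended to linear bandits in [LMHZ25]. The expected cost of finding one arm above a known threshold is known up to polylogarithmic factors [KJ20, LC26]. The bound of [LC26] balances a search term against a verification term, as $H_r$ does. Tails of the stopping time in best-arm identification are studied in [BNZJ25], and [FG21] shows that regret-optimal algorithms have heavy regret tails.

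Several of our tools come from the fixed-budget literature. Replacing the best arm by a copy of a worse one and then permuting arms is an idea of [ABM10]. A $\log K$ price of adaptation appears in [CL16]. Sequential Halving is due to [KKS13], and [ZSSJ23] analysed it with many good arms, up to polylogarithmic factors. Other borrowed ideas are credited where they are used.

Section 2 states the bounds and the algorithm. Section 3 estimates the optimization program that defines $H_r$, and Section 4 treats two examples. The four theorems are proved in the appendices.

## 2 Lower bounds and matching algorithms

As in (2), we average over labellings, so that an algorithm cannot profit from knowing where the best arm is. Let $\overline{\mathbb P}_\mu$ be the average of $\mathbb P_{\pi(\mu)}$ over all permutations $\pi$ of the arms. For an algorithm $\mathcal A$ and $r\in(0,1]$, define
$$Q_{\delta,p}(\mu)=\min\{t\in\mathbb N:\overline{\mathbb P}_\mu(\tau_\delta>t)\le p\},\qquad q_r(\mathcal A,\mu)=\limsup_{\delta\to0}\frac{Q_{\delta,\delta^r}(\mu)}{L}.$$
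Let $\Theta_r(\mu)$ be the infimum of $q_r(\mathcal A,\mu)$ over algorithms that are $\delta$-PAC for every $\delta$. The usual high-probability sample complexity corresponds to $r=1$. All our upper bounds hold for each labelling separately.

### 2.1 First lower bound

Suppose that $g<K$, and let $\theta=\mu_1-\beta=\mu_{g+1}+\varepsilon$. To reject the bad arms, an algorithm must establish that the largest mean reaches some level $x>\theta$. The cost of rejecting them against that level is proportional to
$$V(x)=\sum_{b>g}\frac1{(x-\varepsilon-\mu_b)^2}\ \ge\ \frac1{(x-\theta)^2},\qquad V(\theta)=\infty .$$
The difficulty of establishing the level $x\in[\theta,\mu_1)$ is described by
$$\Gamma(x)=\min_{\lambda\in(-\infty,x]^g}\ \min_{\sigma}\ \max_{a\le g}\ \mathbb E_\sigma\frac{(\mu_{\sigma(a)}-\lambda_a)^2}{2}.\tag{3}$$
The second minimum is over the laws of a random permutation $\sigma$ of $[g]$. In this game, an adversary shuffles the good arms and makes them all look no better than $x$. The algorithm then samples the position where the disguise is most expensive.

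The minima are attained, since $\lambda$ can be restricted to $[\min(x,\mu_g),x]^g$. The function $\Gamma$ is nonincreasing, and it is positive by Proposition 5. Taking $\sigma$ to be the identity gives $\Gamma(x)\le(\mu_1-x)^2/2$.

Our characteristic time is
$$H_r(\mu)=T^*(\mu)+\inf_{\theta<x<\mu_1}\Big\{V(x)+\frac r{\Gamma(x)}\Big\},$$
with $H_r=T^*$ when $g=K$.

**Theorem 1.** *Let $\mu$ be regular. Every $\delta$-PAC algorithm has the following properties.*

*(a) If $g<K$, $\delta\le1/16$, $x\in[\theta,\mu_1)$, and $t\in\mathbb N$ satisfies $t\le V(x)L/2$, then*
$$\overline{\mathbb P}_\mu(\tau>t)\ \ge\ \tfrac12\exp\Big(-\Gamma(x)t-\sqrt{2\Gamma(x)t}\Big)-\delta .$$

*(b) If $r\in(0,1]$ and $\delta^r\le1/50$, then $Q_{\delta,\delta^r}(\mu)\ge H_r(\mu)L/8$.*

The next result shows that no logarithmic factor is missing from this bound.

**Theorem 2.** *For every regular $\mu$ and every $r\in(0,1]$,*
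$$\tfrac18H_r(\mu)\le\Theta_r(\mu)\le C\,H_r(\mu).$$
*When $g<K$, we also have*
$$\frac r{\Gamma(\theta)}\ \le\ \Theta_r(\mu)\ \le\ \inf_{\theta<x<\mu_1}\Big\{\frac r{\Gamma(x)}+C\,V(x)\Big\}+C\,T^*(\mu).\tag{4}$$
*The upper bounds use algorithms that stop almost surely on every regular instance.*

The search term has coefficient one on both sides of (4). This gives an exact leading constant in Section 4.

**Remark 1.** For $\delta\le p\le1/50$ and $g<K$, Theorem 1 implies
$$Q_{\delta,p}(\mu)\ \ge\ \frac{S(\mu)\,\log(1/p)}{1248\,|G_\beta(\mu)|\,\log(eK)},\tag{5}$$
as we show at the end of Section 3. Compared with (2), this gains the factor $\log(1/p)$ and replaces $|G_\beta|^3$ by $|G_\beta|\log(eK)$. For constant $p$, the order of (2) remains larger when $|G_\beta|^2\ll\log K$.

### 2.2 Algorithm

The algorithms behind Theorem 2 are correct on all instances, but they are tuned to the unordered means of $\mu$. We now describe one that knows nothing about $\mu$. It interleaves Track-and-Stop with two routines, Search and Certify. Each of the three uses only its own samples.

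**Search.** This routine issues *floors*, which are lower confidence bounds on the largest mean. Let $R=\lceil\log_2K\rceil$. Round $\ell=1,2,\dots$ sets $n=2^\ell K$ and $I_0=[K]$, and then proceeds as follows.

1. For $k=0,\dots,R$, pull each arm $a\in I_k$ afresh $\lceil n/|I_k|\rceil$ times, obtaining an average $y^k_a$. Let $I_{k+1}$ consist of the $\lceil|I_k|/2\rceil$ arms with the largest averages, and let $c_k=\min_{a\in I_{k+1}}y_a^k$.
2. Choose $\hat k$ maximizing $c_k$, and put $W=I_{\hat k+1}$.
3. Pull each arm of $W$ afresh $\lceil n/|W|\rceil$ times. Issue as a floor the average of these rewards minus $w_\ell=\sqrt{2\log(16\ell^2/\delta)/n}$.

This is Sequential Halving with doubling [KKS13, ZSSJ23], except that it returns a whole set of survivors. Pooling arms to bound an extreme mean is an idea of [KKG18].

**Certify.** This routine is a variant of $(\mathrm{ST})^2$ that also accepts floors. After its $n$-th pull of an arm, it forms the interval centred at the empirical mean with radius
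$$\rho(n)=\sqrt{2\log(16Kn^2/\delta)/n}.$$
Let $l_a$ be the largest lower endpoint and $u_a$ the smallest upper endpoint obtained so far for arm $a$. Initially $l_a=-\infty$ and $u_a=+\infty$. Let $U=\max_au_a$, and let $F$ be the maximum of all the $l_a$ and all floors received.

Arm $a$ is *rejected* if $u_a<F-\varepsilon$. It is *open* if it is not rejected and $l_a<U-\varepsilon$. One *step* pulls an arm with the largest $u_a$ and two distinct open arms (one, if only one is open).

**Stopping rule.** Certify stops when no arm is open, or when at most one arm is not rejected. It returns the arms that are not rejected.

> **Algorithm 1: Track, Search and Stop**
>
> **Input:** $\delta$, $\varepsilon$ and $\eta\in(0,1]$.
>
> Repeat the following cycle:
> 1. Make $\lceil4/\eta\rceil$ pulls of Track-and-Stop, run at risk $\delta/2$.
> 2. Make one pull of Search, and pass any new floor to Certify.
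> 3. Make one step of Certify.
>
> **Output:** as soon as Track-and-Stop or Certify stops, return its answer.

**Theorem 3.** *Let $\eta\in(0,1]$, possibly depending on $\delta$. Algorithm 1 is $\delta$-PAC. On every regular $\mu$ it stops almost surely and satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{(1+\eta)L}\le T^*(\mu).$$
*Moreover, for all $r\in(0,1]$,*
$$\limsup_{\delta\to0}\frac{\eta\,Q_{\delta,\delta^r}(\mu)}{L}\le C\min\big\{H_r(\mu)\log K,\ \ T^*(\mu)+S(\mu)\big\}.$$

**Remark 2.** If $\eta\to0$, however slowly, the first conclusion is exactly (1) and the second is an additional guarantee. For fixed $\eta$, the second conclusion is never worse than the guarantee of $(\mathrm{ST})^2$ by more than a constant. It can be better by a factor of order $K/\log K$.

### 2.3 Lower bound for adaptive algorithms

In expectation, (1) shows that ignorance of $\mu$ costs nothing at first order. For quantiles, both the factor $\log K$ and the factor $1/\eta$ in Theorem 3 are necessary, and they multiply.

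**Theorem 4.** *Let $K\ge3$ and $\eta\in(0,1]$, and let $\mathcal A$ be $\delta$-PAC for every $\delta$. If $\eta<1$, assume also that $\limsup_{\delta\to0}\mathbb E_\lambda[\tau]/L\le(1+\eta)T^*(\lambda)$ for every regular $\lambda$. Then some regular $K$-armed instance $\mu$ satisfies*
$$q_1(\mathcal A,\mu)\ \ge\ c\,\frac{\log K}{\eta}\,H_1(\mu).$$

By Theorems 2–4, among algorithms within $1+\eta$ of optimal in expectation, the best possible value of $\sup_\mu q_1(\mathcal A,\mu)/\Theta_1(\mu)$ is of order $\eta^{-1}\log K$. An algorithm satisfying (1) meets the hypothesis for every $\eta$, so its supremum is infinite. This applies to Track-and-Stop.

## 3 Estimating the min-max problem: Hiding the top arms

We now compare $\Gamma$ with explicit quantities. For $x\in[\theta,\mu_1)$, let $m$ be the number of arms with mean above $x$. All of them are good. Define
$$\Psi(x)=\sum_{j\le m}\psi_j,\qquad \psi_j=\min_{i\le g}\frac{(\mu_j-\min(x,\mu_i))^2}{i}.$$

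**Proposition 5.** *We have $\Gamma(x)\le156\,\Psi(x)$. Moreover, for every $j\le m$,*
$$\frac1{\Gamma(x)}\le\frac{16}{j}\sum_{b\le g}\frac1{\max(\mu_j-\mu_b,\ \mu_j-x)^2}.\tag{6}$$

We first hide a single arm among $n$ others. The difficulty is that the arms it displaces must be hidden too.

**Lemma 6.** *Let $z_0>z_1\ge\dots\ge z_n$ and $D=z_0-z_n$. There are $k\in[n]$ and a random permutation $\sigma$ of $\{0,\dots,n\}$ such that the vector $z'=(z_k,z_1,\dots,z_n)$ satisfies $\mathbb E|z_{\sigma(a)}-z'_a|\le12D/n$ for all $a\in\{0,\dots,n\}$.*

*Proof.* Put $s=2D/n$ and let $k$ minimize $z_i+si$ over $i\in[n]$. Comparison with $i=1$ gives $k-1\le n/2$. Comparison with $i\ge k$ gives $z_k-z_i\le s(i-k)$.

Let $\sigma$ fix $1,\dots,k-1$, and renumber $k,\dots,n$ as $1,\dots,n'$. Then $n'\ge n/2$, $z'_0=z_1$ and $z_1-z_i\le s(i-1)$.

Select each $i\in[n']$ independently with probability $2/(i+1)$, so that $1$ is always selected. Let $\sigma$ send $0$ to $1$, each selected index to the next selected one, and the last selected index to $0$. It fixes all other indices. The error is zero at position $0$ and at unselected positions.

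Given that $i$ is selected, let $I$ be the next selected index, with $I=n'+1$ if there is none. For $i\le l\le n'$,
$$\mathbb P(I>l)=\prod_{h=i+1}^l\frac{h-1}{h+1}=\frac{i(i+1)}{l(l+1)}.$$
Summing over $l$ gives $\mathbb E[I-i]\le i+1$, so $\mathbb E[I-1]\le2i$. The error at $i$ is at most $s(I-1)$ if $I\le n'$, and at most $D$ otherwise. Its unconditional expectation is therefore at most
$$\frac2{i+1}\Big(2si+D\frac{i(i+1)}{n'(n'+1)}\Big)\le4s+\frac{2D}{n'}\le\frac{12D}n.\qquad\square$$

*Proof of Proposition 5.* **Upper bound.** Put $v_j=\mu_j-x$ for $j\le m$, so that
$$\psi_j=\min_{i\le g}\big(v_j+(x-\mu_i)_+\big)^2/i.$$
This shows that $\psi_j$ is nonincreasing in $j$, while $\psi_j/v_j^2$ is nondecreasing. The indices with $\psi_j<v_j^2/(2m)$ thus form an initial segment $\{1,\dots,m_0\}$, possibly empty.

On the block $\{m_0+1,\dots,m\}$, set $\lambda_a=x$ and permute uniformly. Each position there has mean squared error equal to the block average of $v_j^2$. On the block we have $v_j^2\le2m\psi_j$, and the block contains the smallest $\psi_j$. So this average is at most $2\Psi(x)$.

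For $j\le m_0$, an index $i_j$ attaining $\psi_j$ must exceed $2m$. Put $D_j=\mu_j-\mu_{i_j}$, so that $\psi_j=D_j^2/i_j$. Apply Lemma 6 to arm $j$ and the arms $m+1,\dots,i_j$, of which there are at least $i_j/2$. Doing so independently for each $j$ gives permutations $\sigma_j$, extended by the identity, and replacement values that are at most $x$.

Let $z^j$ be $(\mu_1,\dots,\mu_g)$ with its first $j$ coordinates replaced. For every position $a$,
$$|z^{j-1}_{\sigma_j(a)}-z^j_a|\le D_j,\qquad \mathbb E|z^{j-1}_{\sigma_j(a)}-z^j_a|\le b_j:=24D_j/i_j.$$

Outside the block, use $\lambda=z^{m_0}$ and $\sigma=\sigma_1\circ\dots\circ\sigma_{m_0}$. For a position $a$ there, define $a_{m_0}=a$ and $a_{j-1}=\sigma_j(a_j)$. Then
$$\mu_{\sigma(a)}-\lambda_a=\sum_{j\le m_0}Y_j,\qquad Y_j=z^{j-1}_{a_{j-1}}-z^j_{a_j}.$$
The permutations $\sigma_{j+1},\dots,\sigma_{m_0}$ determine $a_j$ and all $Y_l$ with $l>j$. Given them, $|Y_j|$ has mean at most $b_j$. Hence $\mathbb E|Y_jY_l|\le b_jb_l$ for $j\ne l$. By Cauchy–Schwarz,
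$$\mathbb E\Big(\sum_jY_j\Big)^2\le\sum_jD_jb_j+\Big(\sum_jb_j\Big)^2\le24\Psi+576\,\Psi\sum_{j\le m_0}\frac1{i_j}\le312\,\Psi .$$
Dividing by two gives $\Gamma\le156\Psi$.

**Lower bound.** Take an optimal pair in (3), and let $P_{ab}=\mathbb P(\sigma(a)=b)$, a doubly stochastic matrix. Write
$$v=\mu_j-x,\qquad d_a=\mu_j-\lambda_a\ge v,\qquad e_b=\max(\mu_j-\mu_b,v).$$
If $\Gamma>v^2/4$, then (6) follows from $\sum_be_b^{-2}\ge j/v^2$.

Otherwise, Markov's inequality shows that $|\mu_{\sigma(a)}-\lambda_a|\le v$ with probability at least $1/2$. On that event $e_{\sigma(a)}\le2d_a$, so $d_a^{-2}\le8\sum_bP_{ab}e_b^{-2}$. We also have $d_a^2\sum_{b\le j}P_{ab}\le2\Gamma$. Summing over $a$,
$$j\le2\Gamma\sum_ad_a^{-2}\le16\,\Gamma\sum_be_b^{-2}.\qquad\square$$

*Proof of (5).* Take $x=\theta$, so that $m\le|G_\beta|$. For each $i\le g$ we have $\Psi(\theta)\le m(\Delta_i+\beta)^2/i$. The good arms therefore contribute at most
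$$m\log(eK)/\Psi(\theta)\le156\,m\log(eK)/\Gamma(\theta)$$
to $S$. The bad arms contribute at most $T^*/2$, by Lemma 7(a) below. Since $H_r\ge T^*+r/\Gamma(\theta)$, we get $rS\le156\,m\log(eK)H_r$. Now apply Theorem 1(b) with $r=\log(1/p)/L$. $\square$

## 4 Examples

Let $K\ge17$ and $0<\beta\le\varepsilon/\sqrt K$. Both instances below have $g=K-1$, $\theta=0$ and $V(x)=x^{-2}$. By Lemma 7, both have $T^*$ of order $\beta^{-2}$. Both also have $S$ of order $K\beta^{-2}$.

**One top arm.** Take $\mu=(\beta,-\beta,\dots,-\beta,-\varepsilon)$, the example of [MJTN20, AKG22], and let $x\in[0,\beta/2]$. A position that receives the top arm with probability $p$ has optimal cost
$$f(p)=\min_{z\le x}\tfrac12\big[p(\beta-z)^2+(1-p)(\beta+z)^2\big].$$
The function $f$ is concave, and $f(1/g)=2\beta^2(g-1)/g^2\le\beta^2/8\le f(1)$. Some position has $p\ge1/g$, and a uniform permutation gives $p=1/g$ everywhere. Hence $\Gamma(x)=f(1/g)$, and (4) with $x=\beta/2$ yields
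$$\Theta_r(\mu)=\frac{rK+O(1)}{2\beta^2}.$$
For $r=1$, this exceeds $T^*$ by a factor of order $K$.

**Many top arms.** Take $\mu=(\beta,\dots,\beta,-\varepsilon)$, which has the shape used in the experiments of [AKG22]. Here $\Gamma(x)=(\beta-x)^2/2$, so $\Theta_1(\mu)$ is of order $\beta^{-2}$. With $\eta$ fixed and $\delta$ small, Algorithm 1 stops within $O(\beta^{-2}L\log K)$ pulls with probability $1-\delta$. The guarantee of $(\mathrm{ST})^2$ is of order $K\beta^{-2}L$.

## 5 Conclusion

The quantiles of the stopping time for all-$\varepsilon$ identification are governed by $H_r$, which adds to $T^*$ the cost of reliably finding a high mean and of rejecting the bad arms against it. Approaching $H_r$ without knowing the instance, while staying within $1+\eta$ of the optimal expectation, costs a factor of order $\eta^{-1}\log K$ in the worst case.

Like (1), our upper bounds are asymptotic in $\delta$, and we have treated only the additive Gaussian problem. The exact value of $\Theta_r$ on a general instance remains open.

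## A Preliminaries

Let $N_a(t)$ be the number of pulls of arm $a$ up to time $t$. For an event $E$ determined by time $\tau\wedge t$, the change-of-measure inequality [KCG16, Lemma 1] gives
$$\sum_a\mathbb E_\lambda[N_a(\tau\wedge t)]\frac{(\lambda_a-\lambda'_a)^2}2\ \ge\ \mathrm{kl}\big(\mathbb P_\lambda(E),\mathbb P_{\lambda'}(E)\big)\ \ge\ \mathbb P_\lambda(E)\log\frac1{\mathbb P_{\lambda'}(E)}-\log2.\tag{7}$$
We also use the chi-square bound [LM00, Lemma 1]:
$$\mathbb P\big(\chi^2_d>d+2\sqrt{dz}+2z\big)\le e^{-z}.\tag{8}$$

In the lower bounds we *symmetrize* the algorithm by relabelling the arms uniformly at random before the run [SJR17]. It remains $\delta$-PAC, and the law of $\tau$ under every permutation of $\mu$ becomes its former law under $\overline{\mathbb P}_\mu$. The hypothesis of Theorem 4 is preserved, since $T^*$ is permutation invariant.

**Lemma 7.** *Let $\mu$ be regular.*

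*(a) We have $\sum_{a\ge2}(\Delta_a-\varepsilon)^{-2}\le T^*/2$. If $g\ge2$, then also $\sum_a(\Delta_a+\alpha)^{-2}\le T^*/2$.*

*(b) If $g=K-1$, then $T^*\le8/\beta^2+4K/\alpha^2$.*

*Proof.* (a) We use the one-arm changes of [MJTN20]. Suppose that moving only arm $a$ by $d_a$ reaches the closure of the set of alternatives. Then the infimum in the definition of $T^*$ is at most $\omega_ad_a^2/2$. Summing the resulting bounds on $\omega_a$ gives $\sum_a2/d_a^2\le T^*$.

For the first claim, move arm $a\ge2$ to $\mu_1-\varepsilon$. For the second, raise arm $a\neq g$ to $\mu_1+\alpha$, or lower arm $g$ by $\Delta_g+\alpha$.

(b) Give every arm weight $4/\alpha^2$, and give arms $1$ and $K$ an additional $4/\beta^2$ each. Call these weights $w_a$, and put $d_a=|\lambda_a-\mu_a|$. If $\sum_aw_ad_a^2/2<1$, then $d_a+d_b<\alpha$ for all $a\ne b$, and $d_1+d_K<\beta$. All good arms then stay good under $\lambda$, and arm $K$ stays bad. So every alternative costs at least $1$, which gives $T^*\le\sum_aw_a$. $\square$

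## B Proof of Theorem 1

Symmetrize the algorithm, and let $E=\{\tau\le t,\ \widehat G=[g]\}$.

**Part (a).** Take $(\lambda,\sigma)$ optimal in (3), and extend $\lambda$ by $\lambda_b=\mu_b$ for $b>g$. All its coordinates are at most $x$.

*Step 1: $\mathbb P_\lambda(E)\le1/2$.* For $b>g$, let $\lambda^b$ be $\lambda$ with coordinate $b$ set to $x-\varepsilon$. Arm $b$ is good in $\lambda^b$, so $\mathbb P_{\lambda^b}(E)\le\delta$. If $x=\theta$, then $\lambda^{g+1}=\lambda$ and we are done. Otherwise, (7) gives
$$\mathbb E_\lambda N_b(\tau\wedge t)\ge\frac{2\,(\mathbb P_\lambda(E)L-\log2)}{(x-\varepsilon-\mu_b)^2}.$$
Summing over $b>g$,
$$\mathbb P_\lambda(E)\le \frac{t}{2V(x)L}+\frac{\log2}{L}\le\frac12.$$

*Step 2: return to $\mu$.* Write $\Gamma=\Gamma(x)$. Let $\mu^\sigma=(\mu_{\sigma(1)},\dots,\mu_{\sigma(g)},\mu_{g+1},\dots,\mu_K)$ and $d_\sigma=\mu^\sigma-\lambda$. Let $A_s$ be the arm pulled at time $s$, and let $\xi_s$ be its reward minus $\lambda_{A_s}$. The likelihood ratio of $\mu^\sigma$ to $\lambda$ at time $\tau\wedge t$ is
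$$\Lambda_\sigma=\exp\sum_{s\le\tau\wedge t}\Big(d_\sigma(A_s)\,\xi_s-\tfrac12d_\sigma(A_s)^2\Big).$$
Every arm satisfies $\mathbb E_\sigma d_\sigma(a)^2\le2\Gamma$. By Jensen's inequality,
$$\mathbb E_\sigma\Lambda_\sigma\ge e^{M-\Gamma t},\qquad M=\sum_{s\le\tau\wedge t}\mathbb E_\sigma[d_\sigma(A_s)]\,\xi_s.$$
Under $\lambda$, $M$ is a stopped martingale with mean zero and variance at most $2\Gamma t$. Put $P=\mathbb P_\lambda(E^c)\ge1/2$. Cauchy–Schwarz applied to $\mathrm{Cov}(M,\mathbf 1_{E^c})$ gives
$$\big|\mathbb E_\lambda[M\mid E^c]\big|\le\sqrt{2\Gamma t\,(1-P)/P}\le\sqrt{2\Gamma t}.$$
A second use of Jensen's inequality yields
$$\mathbb E_\sigma\mathbb P_{\mu^\sigma}(E^c)\ge\mathbb E_\lambda\big[\mathbf 1_{E^c}e^{M-\Gamma t}\big]\ge\tfrac12e^{-\Gamma t-\sqrt{2\Gamma t}}.$$
Every $\mu^\sigma$ has good set $[g]$, so the left side is at most $\overline{\mathbb P}_\mu(\tau>t)+\delta$.

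**Part (b).** Put $p=\delta^r\ge\delta$ and $t=Q_{\delta,p}(\mu)$, which we may assume finite. Then $\mathbb P_\mu(E)\ge1-p-\delta\ge0.96$, while $E$ has probability at most $\delta$ under every alternative. By (7),
$$t/T^*\ge0.96L-\log2\ge L/2.$$
So $T^*L\le2t$, which settles the case $g=K$.

Now let $g<K$. For any $x$ with $t\le V(x)L/2$, part (a) and the inequality $\sqrt{2y}\le y+1/2$ give
$$2\Gamma(x)t\ge\log(1/p)-\log4-\tfrac12\ge\tfrac12\log(1/p).$$
That is, $rL/\Gamma(x)\le4t$.

Since $\Gamma(x)\to0$ as $x\uparrow\mu_1$, this cannot hold for all $x\in(\theta,\mu_1)$. Hence $t>V(\mu_1)L/2$. By continuity of $V$, some $x\in(\theta,\mu_1)$ satisfies $V(x)L=2t$. For this $x$,
$$H_rL\le T^*L+V(x)L+rL/\Gamma(x)\le8t.\qquad\square$$

## C Proof of Theorem 3

In this appendix and the next, $o(1)$ and "small $\delta$" refer to $\delta\to0$ with $\varepsilon,\mu,r,x$ fixed. They do not depend on $\eta$. Events are defined as if each routine had an infinite stream of samples. No argument depends on the labelling or on how ties are broken.

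Let $\mathcal C$ be the event that every interval of Certify contains the corresponding mean. Its complement has probability at most $K\sum_n2\delta/(16Kn^2)\le\delta/4$. Define
$$\kappa(d)=\min\{n:2\rho(n)<d\}=(8+o(1))L/d^2.$$
An arm whose *width* $u_a-l_a$ is at least $d$ has been pulled fewer than $\kappa(d)$ times by Certify.

**Lemma 8.** *Suppose that $\mathcal C$ holds and that no floor exceeds $\mu_1$. Then any answer of Certify is correct. If $\mu$ is regular and $\delta$ is small, the following also hold.*

*(a) If $g<K$, $x\in(\theta,\mu_1]$, and $F\ge(x+\theta)/2$ at some step, then Certify stops within $C(T^*+V(x))L$ further steps.*

*(b) Certify stops within $C(T^*+S)L$ steps in total.*

*Proof.* We have $F\le\mu_1\le U$. So rejected arms are bad, and arms with $l_a\ge U-\varepsilon$ are good. If only one arm is not rejected, it is the best arm. This proves correctness. Note also that $F$ never decreases and $U$ never increases.

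(a) An open bad arm $b$ has width at least
$$(x+\theta)/2-\varepsilon-\mu_b\ge(x-\varepsilon-\mu_b)/2.$$
Hence at most $CV(x)L$ further steps pull an open bad arm.

If $g=1$, some bad arm is open until Certify stops. Every step then pulls an open bad arm, and we are done.

Suppose that $g\ge2$. While $U>\mu_1+\alpha/2$, the arm $a$ with the largest $u_a$ has width at least $\Delta_a+\alpha/2$. This lasts at most $\sum_a\kappa(\Delta_a+\alpha/2)$ steps. Afterwards, an open good arm $a$ has width at least
$$\varepsilon-\Delta_a-\alpha/2\ge(\varepsilon-\Delta_a)/2.$$
So at most $\sum_{a\le g}\kappa((\varepsilon-\Delta_a)/2)$ later steps pull an open good arm. Both sums are at most $CT^*L$ by Lemma 7(a), where in the second sum we bound the term $a=1$ by the term $a=2$. Every step pulls an open arm, so (a) follows.

(b) If $g=K$, the preceding count needs no floor and gives $CT^*L$.

Otherwise, while $F<\mu_1-\beta/2$, the arm with the largest $u_a$ has $u_a\ge\mu_1$ and $l_a\le\min(\mu_a,F)$. Its width is at least $\max(\Delta_a,\beta/2)$, so this lasts at most $CSL$ steps. Then apply (a) with $x=\mu_1$, noting that $V(\mu_1)\le T^*/2$. $\square$

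The next lemma is deterministic. For one round of Search, define
$$Z_k=\frac1{|I_k|}\sum_{a\in I_k}(y^k_a-\mu_a)^2,\qquad Z=\sum_{k=0}^RZ_k.$$

**Lemma 9.** *Let $g<K$ and $x\in(\theta,\mu_1)$. If $Z<\frac1{72}\min\{\Psi(x),1/V(x)\}$, then the average of the means in $W$ is at least $x-(x-\theta)/6$.*

*Proof.* Suppose first that $c_k\le x$ for all $k$, and put $i_k=\lceil|I_k|/4\rceil$. Fewer than $|I_k|/4$ arms have a mean above $\mu_{i_k}$. So at least $|I_k|/4$ arms of $I_{k+1}$ have mean at most $\mu_{i_k}$ and empirical average at least $c_k$. Hence $Z_k\ge(c_k-\mu_{i_k})_+^2/4$, and
$$c_k\le\min(x,\mu_{i_k})+2\sqrt{Z_k}.$$

Assign each arm $j$ with $\mu_j>x$ to the stage $k$ at which it is discarded, or to stage $R$ if it is never discarded. Since $|I_R|=1$, in both cases $y_j^k\le c_k$. Therefore
$$\phi_j:=\frac{(\mu_j-\min(x,\mu_{i_k}))^2}{i_k}\le\frac4{|I_k|}\Big(|y_j^k-\mu_j|+2\sqrt{Z_k}\Big)^2.$$
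By Minkowski's inequality, the arms assigned to stage $k$ contribute at most $36Z_k$ in total. Thus $\sum_j\phi_j\le36Z$.

We now bound $\phi_j$ from below, writing $i=i_k$.

- If $i\le g$, then $\phi_j\ge\psi_j$.
- If $g<i\le2g$, comparison with the index $g$ gives $\phi_j\ge\psi_j/2$.
- If $i>2g$, then $V(x)\ge(i-g)/(x-\varepsilon-\mu_i)^2\ge1/(2\phi_j)$.

Hence $36Z\ge\frac12\min\{\Psi(x),1/V(x)\}$, contrary to the hypothesis.

So $c_{\hat k}>x$. Since $|W|\ge|I_{\hat k}|/2$, Cauchy–Schwarz shows that the average mean in $W$ is at least $c_{\hat k}-\sqrt{2Z}$. Finally, $\sqrt{2Z}\le1/(6\sqrt{V(x)})\le(x-\theta)/6$. $\square$

We can now prove the theorem.

**Correctness.** Let $\mathcal D$ be the event that, in every round $\ell$, the final empirical average of Search is within $w_\ell$ of the average mean in $W$. Given $W$, this empirical average is Gaussian with variance at most $1/n$. Hence
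$$\mathbb P(\mathcal D^c)\le\sum_\ell\frac{2\delta}{16\ell^2}\le\frac\delta4.$$
On $\mathcal C\cap\mathcal D$, no floor exceeds $\mu_1$ and Certify cannot err. Track-and-Stop errs with probability at most $\delta/2$, so the total risk is at most $\delta$.

**Expectation.** Let $\tau'$ be the number of pulls that Track-and-Stop needs on its own samples. Each batch of $\lceil4/\eta\rceil$ of its pulls is followed by at most four other pulls. So $\tau\le(1+\eta)\tau'$, and (1) gives termination and the first bound.

**Quantiles.** A cycle contains at most $9/\eta$ pulls. Lemma 8(b) therefore gives the bound involving $T^*+S$, which also settles the case $g=K$.

Let $g<K$ and fix $x\in(\theta,\mu_1)$. Consider the first round with
$$n\ge150\,\big(V(x)+r/\Psi(x)\big)L.$$
For small $\delta$, its $n$ is at most twice the right side, and its index is $\ell=O(\log L)$.

The standardized errors of the fresh averages $y_a^k$ are independent standard Gaussians. So $nZ$ is at most a $\chi^2_d$ variable with $d=\sum_{k\le R}|I_k|\le3K$. By (8), with probability at least $1-\delta^r/2$ we have $nZ\le(2r+o(1))L$. Since $2/150<1/72$ and $r\le1$, the hypothesis of Lemma 9 then holds for small $\delta$.

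For small $\delta$ we also have $w_\ell\le(x-\theta)/6$. On $\mathcal D$, the floor of this round is then at least
$$x-(x-\theta)/6-2w_\ell\ge(x+\theta)/2.$$

A round costs at most $(R+2)(n+K)$ pulls, so this floor is issued within $4(R+2)n$ cycles. Now apply Lemma 8(a) and the bound $1/\Psi\le156/\Gamma$ from Proposition 5. With probability at least $1-\delta/2-\delta^r/2\ge1-\delta^r$,
$$\tau\le\frac C\eta\Big(T^*+\big(V(x)+r/\Gamma(x)\big)\log K\Big)L .$$
Letting $\delta\to0$ and then taking the infimum over $x$ completes the proof. $\square$

## D Proof of Theorem 2

The bound $\Theta_r\ge H_r/8$ is Theorem 1(b). If $g<K$, apply Theorem 1(a) with $x=\theta$ and $t=Q_{\delta,\delta^r}(\mu)$. This gives
$$\Gamma(\theta)t+\sqrt{2\Gamma(\theta)t}\ge rL-\log4,$$
and hence $\Theta_r\ge r/\Gamma(\theta)$.

If $g=K$, the upper bound follows from Theorem 3 with $\eta=1$ and $S=0$. It remains to prove the upper bound in (4). Fix $x\in(\theta,\mu_1)$, and write $V=V(x)$ and $\Gamma=\Gamma(x)$.

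**The algorithm.** It has three phases. If it has not stopped after $\lceil L^2\rceil$ pulls, or if Phase 1 does not keep exactly $g$ arms, it discards everything and runs Track-and-Stop at risk $\delta/2$.

*Phase 1.* Let $h=\mu_1-\varepsilon-\beta/2$. Using the intervals of Certify, pull each arm until $l_a>h$ or $u_a<h$. Keep the arms with $l_a>h$, and label them $1,\dots,g$.

*Phase 2.* This phase combines a no-regret learner, in the spirit of [DKM19], with the rule of staying on a winner [Rob52]. It pulls arms in blocks of length $n=\lceil\sqrt L\rceil$. It maintains a law for a permutation $\sigma$ of $[g]$ by exponential weights. There are two kinds of block.

- If the previous block had average above $x$, the next block uses the same arm. We call it a *repeat*.
- Otherwise, and at the start, the block is a *probe*. It uses an arm $a$ maximizing $\min_{z\le x}\mathbb E_\sigma(z-\mu_{\sigma(a)})^2/2$.

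A probe *fails* if its average $y$ is at most $x$. Only then are the weights updated, with the loss
$$\big(\max(y,y_0)-\mu_{\sigma(a)}\big)^2/2,\qquad y_0=\min(x,\mu_g),$$
for the permutation $\sigma$. This loss lies in $[0,(\mu_1-y_0)^2/2]$.

The phase ends after $M=\lceil100VL/n\rceil$ repeats. It issues as a floor the average reward of the repeats minus $\sqrt{2\log(4/\delta)/(nM)}$.

*Phase 3.* Run Certify with this floor.

**Correctness on every instance.** Let $\xi_s$ be the average of block $s$ minus the true mean of its arm. The variables $\sqrt n\,\xi_s$ are independent standard Gaussians; we extend the sequence by independent ones after the phase ends.

Whether a block is a repeat is decided before it is observed. So, for any $\gamma>0$, the product of $\exp(\gamma\xi_s-\gamma^2/(2n))$ over the repeats is a nonnegative martingale. Optional stopping and Markov's inequality, with $\gamma=\sqrt{2n\log(4/\delta)/M}$, show that a floor above the largest mean is issued with probability at most $\delta/4$.

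By Lemma 8, the total risk is at most $\delta/4+\delta/4+\delta/2$. The fallback ensures almost sure termination on regular instances.

**Running time on a permutation of $\mu$.** We ignore the cutoff $\lceil L^2\rceil$, since the bound below is $O(L)$.

We have $|\mu_a-h|\ge|\Delta_a-\varepsilon|/2$ for $a\ge2$, and $\mu_1-h\ge\beta/2$. On $\mathcal C$, Phase 1 therefore keeps exactly the good arms, and by Lemma 7(a) it costs at most $\sum_a\kappa(|\mu_a-h|)\le CT^*L$. The kept arms have means $\mu_{\sigma^*(a)}$ for some permutation $\sigma^*$.

By (3), for any law of $\sigma$, the maximum that defines a probe is at least $\Gamma$. Since $\max(y,y_0)\le x$, the learner's expected loss at each failed probe is at least $\Gamma$. The loss of $\sigma^*$ at that probe is at most $\xi_s^2/2$, because $y_0\le\mu_g$.

With $N$ experts and losses in $[0,1]$, exponential weights with a time-varying rate has regret $O(\sqrt{J\log N})$ after $J$ updates, for every $J$ and every loss sequence [CBL06, Theorem 2.3]. After rescaling our losses, it follows that whenever $J$ probes have failed,
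$$\tfrac12\sum_s\xi_s^2\ \ge\ J\Gamma-O(\sqrt J).\tag{9}$$
Here the sum runs over the blocks so far, and the implied constant depends only on $\mu$ and $x$.

Let $B=\lceil(r/\Gamma+V)L/n\rceil+2M$, which is $O(\sqrt L)$. By (8), with probability at least $1-\delta^r/2$,
$$n\sum_{s\le B}\xi_s^2\le(2r+o(1))L.\tag{10}$$

Suppose that (10) holds and that Phase 2 has not ended after $B$ blocks. There have been fewer than $M$ repeats, and hence at most $M$ successful probes. So at least $(r/\Gamma+V)L/n$ probes have failed. By (9),
$$n\sum_{s\le B}\xi_s^2\ge(2r+2\Gamma V-o(1))L,$$
which contradicts (10) for small $\delta$. Phase 2 thus costs at most
$$nB=(r/\Gamma+201V+o(1))L.$$

A repeat $s$ has average at least $x-|\xi_{s-1}|-|\xi_s|$. By Cauchy–Schwarz, (10) and $r\le1$, the floor is at least
$$x-2\sqrt{\frac1M\sum_{s\le B}\xi_s^2}-\sqrt{\frac{2\log(4/\delta)}{nM}}\ \ge\ x-\frac{3\sqrt2+o(1)}{10\sqrt V}\ \ge\ \frac{x+\theta}2$$
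for small $\delta$. By Lemma 8(a), Phase 3 costs at most $C(T^*+V)L$.

We used three events: $\mathcal C$, the validity of the floor, and (10). Together they fail with probability at most $\delta/4+\delta/4+\delta^r/2\le\delta^r$. Adding the costs of the three phases proves (4). $\square$

## E Proof of Theorem 4

Symmetrize the algorithm. Let $J\ge0$ be the largest integer with $2^J(2^{J+1}-1)\le K-2$. Then $K\le8^{J+1}$, so it suffices to obtain the factor $c(J+1)/\eta$. If $(J+1)/\eta<18$, Theorem 1(b) already does so.

Otherwise, put
$$\zeta=s\sqrt{72\eta/(J+1)}\le2s,$$
where $s>0$ is small enough that
$$2^Js\le\varepsilon/4,\qquad 64K/\varepsilon^2\le1/s^2,\qquad 128K/\varepsilon^2<\eta/\zeta^2.$$

**The instances.** Let $\lambda_1=0$ and $\lambda_K=-\varepsilon-\zeta$. For $k=0,\dots,J$, let *group $k$* consist of $2^{J+k}$ further arms of mean $-2^ks$. Give any remaining arms the mean $-\varepsilon/2$.

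Obtain $\mu^k$ from $\lambda$ by raising $m_k=2^{J-k}$ arms of group $k$ to $+2^ks$. The choice of these arms only affects the labelling.

In all these instances, $K$ is the only bad arm and $\alpha\ge\varepsilon/4$. Lemma 7(b) gives
$$T^*(\lambda)\le8/\zeta^2+64K/\varepsilon^2,\qquad T^*(\mu^k)\le9/s^2.$$

**Every $\mu^k$ is easy.** Take $x=2^{k-1}s$, so that $V(x)\le4/s^2$, and apply (6) with $j=m_k$. The sum in (6) has three parts.

- The arm of mean $0$ and groups $0,\dots,k$ contain at most $2^{J+k+1}$ arms. They contribute at most $2^{J+k+1}/(2^{k-1}s)^2=8m_k/s^2$.
- Groups $l>k$ contribute at most $\sum_{l>k}2^{J-l}/s^2\le m_k/s^2$.
- The remaining good arms contribute at most $4K/\varepsilon^2\le m_k/s^2$.

Hence $1/\Gamma(x)\le160/s^2$, and $H_1(\mu^k)\le173/s^2$.

**Under $\lambda$ the run is long, and the groups are rarely pulled.** Obtain $\lambda'$ from $\lambda$ by lowering arm $1$ and raising arm $K$, each by $\zeta/2$. Since $\zeta/2\le s$, arm $K$ is good in $\lambda'$. By (7), for every $t$,
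$$\frac{\zeta^2}8\,\mathbb E_\lambda\big[(N_1+N_K)(\tau\wedge t)\big]\ge\big(\mathbb P_\lambda(\tau\le t)-\delta\big)L-\log2.\tag{11}$$
With $t_0=\lfloor L/\zeta^2\rfloor$, this gives $\mathbb P_\lambda(\tau>t_0)\ge1/2$ for small $\delta$.

We claim that, for small $\delta$, the expected number of pulls in the groups up to time $\tau\wedge t_0$ is at most $9\eta L/\zeta^2$. For $\eta=1$ this is clear, since the number of pulls is at most $t_0$.

For $\eta<1$, the hypothesis makes $\tau$ almost surely finite under $\lambda$. Letting $t\to\infty$ in (11) shows that arms $1$ and $K$ receive at least $(8/\zeta^2-o(1))L$ pulls in expectation. All other arms together therefore receive at most
$$\Big((1+\eta)\Big(\frac8{\zeta^2}+\frac{64K}{\varepsilon^2}\Big)-\frac8{\zeta^2}+o(1)\Big)L\le\frac{9\eta L}{\zeta^2},$$
which proves the claim.

**Some $\mu^k$ is mistaken for $\lambda$.** Up to time $\tau\wedge t_0$, some group $k$ receives at most
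$$\frac{9\eta L}{(J+1)\zeta^2}=\frac{L}{8s^2}$$
pulls in expectation. Its $m_k$ arms with the smallest expected counts receive at most a fraction $4^{-k}$ of these. Raise these arms to form $\mu^k$.

For the pair $(\lambda,\mu^k)$, the left side of (7) is at most
$$4^{-k}\,\frac L{8s^2}\cdot\frac{(2^{k+1}s)^2}2=\frac L4.$$
Applying (7) to the event $\{\tau>t_0\}$ gives
$$\mathbb P_{\mu^k}(\tau>t_0)\ge\sqrt\delta/4>\delta$$
for small $\delta$. Thus $Q_{\delta,\delta}(\mu^k)>t_0$.

The index $k$ may depend on $\delta$, but one value occurs along a sequence $\delta\to0$. For that value,
$$q_1(\mathcal A,\mu^k)\ge\frac1{\zeta^2}=\frac{J+1}{72\,\eta\,s^2}\ge\frac{J+1}{72\cdot173\,\eta}\,H_1(\mu^k).\qquad\square$$
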